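\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}

\newcommand{\gS}{\mathcal S}
\newcommand{\gA}{\mathcal A}
\newcommand{\gB}{\mathcal B}
\newcommand{\gX}{\mathcal X}
\newcommand{\gF}{\mathcal F}
\newcommand{\gQ}{\mathcal Q}
\newcommand{\gO}{\mathcal O}
\newcommand{\sE}{\mathbb E}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\CV}{\mathsf C}
\newcommand{\ex}{\mathrm{ex}}

\title{Learning in Markov Games with Consistent Adversaries:\\ Minimax Policy Regret and the Exact Price of Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

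\begin{document}
\maketitle

\begin{abstract}
We study policy regret in episodic Markov games against the $m$-memory bounded, stationary and consistent adversaries of Nguyen-Tang and Arora. For $T$ episodes of length $H$, with $S$ states and $A$ learner actions, we show that the minimax expected policy regret is, up to absolute constants,
\[
\min\Big\{HT,\ \sqrt{H^3SAT}+mH^2SA\,\Lambda\Big\},\qquad
\Lambda=1+\log_+\frac{\log m}{\log(2+m^2HSA/T)}.
\]
This holds for every $m$ once $T\ge HSA\log^8(2HSA)$, under mild size conditions needed for the lower bound. For smaller $T$ it holds within a factor $\gO(\log^2(2HSA))$. The rate involves neither the number of opponent actions nor the minimum visitation probability, and a polynomial-time algorithm attains it. This answers two questions of Nguyen-Tang and Arora. We also show that the additive cost of memory becomes quadratic in $m$ when $m$ is unknown.
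\end{abstract}

\section{Introduction}

In many applications of multi-agent reinforcement learning, the other participants react to what the learner does. Customers respond to a pricing rule and taxpayers to a tax schedule, and the response may take time to settle. A policy should then be judged together with the reaction it would provoke. \emph{Policy regret} \citep{merhav,arora12} does this by comparing the learner with the best policy that could have been played from the start.

\citet{source} brought this criterion to Markov games. They showed that efficient learning is impossible in general, and identified a tractable class: adversaries that remember $m$ episodes, are stationary, and are \emph{consistent}, meaning that their response at a state depends only on what the learner's policies prescribe there. Their main theorem bounds the policy regret by
\[
\tilde\gO\Big((m-1)H^2SAB+\sqrt{H^3SAB}\,\big(SAB(H+\sqrt S)+H^2\big)\sqrt{T/d^*}\Big)
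\]
for large $T$. Here $B$ is the number of opponent actions and $d^*$ is the smallest positive visitation probability, which can be arbitrarily small. They conjectured that a dependence on $d^*$ is necessary, and they asked for a computationally efficient algorithm.

In this paper we determine the minimax rate of their problem. Write $\log_+z=\log\max\{1,z\}$ and
\begin{equation}\label{eq:rate}
\Lambda(m,\tau):=1+\log_+\frac{\log m}{\log(2+m^2/\tau)},\qquad
R(m,T):=\sqrt{H^3SAT}+mH^2SA\,\Lambda\Big(m,\frac{T}{HSA}\Big).
\end{equation}

\paragraph{Fundamental barriers.}
Every learner has worst-case expected policy regret $\Omega(\min\{HT,R(m,T)\})$ (Theorem~\ref{thm:lower}). The factor $\Lambda$, which ranges from $1$ to about $\log\log m$, is therefore part of the problem. A learner that does not know $m$ cannot guarantee $\gO(\sqrt T+m^\beta)$ for any $\beta<2$ (Theorem~\ref{thm:unknown}).

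\paragraph{Efficient algorithms.}
We give a polynomial-time algorithm, LOVI, that never needs to observe the opponent's actions.
\begin{itemize}
\item \textbf{For known memory length:} LOVI has expected policy regret $\gO(R(m,T)+H^2SA\log^4(2HSA))$ for all $m$ and $T$, with a corresponding high-probability bound (Theorem~\ref{thm:upper}). In particular, the conjectured dependence on $d^*$ is not necessary.
\item \textbf{For unknown memory length:} one tuning of LOVI keeps the leading term $\sqrt{H^3SAT}$, pays $m^2H^2SA$ for memory up to doubly logarithmic factors, and switches policies $\gO(HSA\log\log T)$ times (Corollary~\ref{cor:unknown}).
\end{itemize}
Table~\ref{tab} compares these results with earlier ones.

\begin{table}[t]
\centering
\def\arraystretch{1.5}
\resizebox{\textwidth}{!}{
\begin{tabular}{|c|c|}
\hline
\textbf{Result} & \textbf{Policy regret}\\
\hline\hline
\citet{source}, $m=1$ & $\tilde\gO(H^3S^2AB+\sqrt{H^5SA^2BT})$\\
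\hline
\citet{source}, $m\ge1$ & $\tilde\gO\big((m-1)H^2SAB+\sqrt{H^3SAB}(SAB(H+\sqrt S)+H^2)\sqrt{T/d^*}\big)$\\
\hline
\citet{zhang24} via the reduction in Section~\ref{sec:alg} & $\gO\big(\sqrt{H^3SAT}\log^{5/2}(HSAT)+mH^2SA\log T\big)$\\
\hline
Theorem~\ref{thm:upper} & $\gO\big(\sqrt{H^3SAT}+mH^2SA\,\Lambda+H^2SA\log^4(2HSA)\big)$\\
\hline
Theorem~\ref{thm:lower} & $\Omega\big(\min\{HT,\sqrt{H^3SAT}+mH^2SA\,\Lambda\}\big)$\\
\hline
\end{tabular}}
\caption{Bounds against $m$-memory bounded, stationary and consistent adversaries, with $\Lambda=\Lambda(m,T/(HSA))$.}
\label{tab}
\end{table}

\section{Related work}

\paragraph{Policy regret in Markov games.}
The closest work is \citet{source}, whose model we adopt. \citet{nta25} obtain $\sqrt T$ policy regret with function approximation under an Eluder-type condition. \citet{arora26} obtains $\tilde\gO(\sqrt T)$ in partially observable games for fixed problem parameters. That bound is expressed through an Eluder dimension whose tabular estimate carries a factor $HS^2AB$, and the accompanying lower bound uses a memoryless opponent. Both papers treat models beyond the tabular one. We know of no earlier matching bounds in the memory length for consistent adversaries.

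\paragraph{Minimax regret in MDPs.}
The single-agent rate $\sqrt{H^3SAT}$ is due, up to logarithms, to \citet{azar} and \citet{domingues}. \citet{zhang24} attain it for all $T$ within a factor $\log^{5/2}$. \citet{zamir} recently removed all logarithms from the expected regret for sufficiently large $T$. They use variance-adaptive bonuses in the style of MOSS \citep{moss} and an occupancy-weighted control of under-optimism. After the reduction in Section~\ref{sec:alg}, the case $m=1$ with $T$ large of our expected bound is their result, and we do not claim it. Our bonus and Lemma~\ref{lem:optimism} follow the same two principles. We also use the monotone backups of \citet{zhang21}, a linearized Bernstein inequality and approximate optimism as in \citet{leeoh}, and the profile-counting argument of \citet{zhang24}, of which Lemma~\ref{lem:chain} is an exponential-moment version.

\paragraph{Learning with few switches.}
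Holding a policy fixed to outlast the opponent's memory goes back to \citet{arora12}. Schedules with $\log\log T$ stages, and the recursions behind the matching lower bounds, come from the bandit literature \citep{cesa,perchet,gao,simchi}. For MDPs, \citet{qiao} obtain regret $\tilde\gO(\mathrm{poly}(H,S,A)\sqrt T)$ with $\gO(HSA\log\log T)$ switches of deterministic policies, and show that this many are needed. Their algorithm is inefficient and its regret is not minimax. \citet{zhang22} obtain the leading term $\tilde\gO(\sqrt{H^3SAT})$ with $\gO(H+\log\log T)$ batches, using randomized policies and lower-order terms of high polynomial degree. To our knowledge, no earlier algorithm has log-free minimax regret together with $\gO(HSA\log\log T)$ switches, even for MDPs.

\section{Problem setup}

\paragraph{Markov games.}
A game has a state set $\gS$, learner actions $\gA$ and adversary actions $\gB$, of sizes $S$, $A$ and $B$. An episode starts at a fixed state $s_1$ and lasts $H$ steps. At step $h$ the players choose $a_h$ and $b_h$, the learner receives $r_h(s_h,a_h,b_h)\in[0,1]$, and the next state is drawn from an unknown kernel $P_h(\cdot|s_h,a_h,b_h)$. As in \citet{source}, the learner may know $r$ and observe $b_h$. Our algorithm uses only the states and rewards it sees.

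\paragraph{Policies and value functions.}
In each episode the learner selects, possibly at random, a policy from the set $\Pi$ of deterministic Markov policies $\pi=(\pi_h:\gS\to\gA)_{h\le H}$. The adversary uses a possibly randomized Markov policy $\mu$. The learner's expected total reward in the episode is $V_1^{\pi,\mu}(s_1)$.

\paragraph{Adaptive adversaries.}
An adversary is a sequence of maps $f_t$. It answers the policies $\pi^1,\dots,\pi^t$ with $f_t(\pi^1,\dots,\pi^t)$ in episode $t$. The policy regret is
\[
\PR(T)=\max_{\pi\in\Pi}\sum_{t=1}^T\Big(V_1^{\pi,f_t(\pi,\dots,\pi)}(s_1)-V_1^{\pi^t,f_t(\pi^1,\dots,\pi^t)}(s_1)\Big).
\]

\begin{defn}[\citealp{source}]\label{def:consistent}
An adversary is \emph{$m$-memory bounded and stationary} if there is a map $f$ with $f_t(\pi^1,\dots,\pi^t)=f(\pi^{t-m+1},\dots,\pi^t)$ for all $t$. It is \emph{consistent} if, for each $(h,s)$, the distribution $f(\nu^1,\dots,\nu^m)_h(\cdot|s)$ depends on the policies only through $\nu^1_h(s),\dots,\nu^m_h(s)$.
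\end{defn}

We call such an adversary \emph{$m$-consistent}. To make the definition meaningful for $t<m$, we put $\pi^t=\pi^1$ for $t\le0$. Our upper bounds do not depend on this convention.

\paragraph{Additional notation.}
Let $\gX=[H]\times\gS\times\gA$, $X=HSA$ and $\tau=T/X$. Then $HT=HX\tau$ and $R(m,T)=HX(\sqrt\tau+m\Lambda(m,\tau))$. The symbols $\lesssim$, $\gO$, $\Omega$ and $\Theta$ hide only absolute constants. We write $y_+=\max\{y,0\}$, and $p\phi$ and $\Var_p(\phi)$ for the mean and variance of a function $\phi$ under a distribution $p$.

\section{Fundamental barriers for learning against consistent adversaries}\label{sec:barriers}

Our first result quantifies the cost of the opponent's memory.

\begin{theorem}\label{thm:lower}
Let $S\ge4$, $A,B\ge2$, $H\ge4\log_2S$ and $m,T\ge1$. There is an $m$-consistent adversary such that every learner satisfies, in some Markov game,
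\[
\sE\,\PR(T)=\Omega\big(\min\{HT,R(m,T)\}\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It embeds a bandit with $\Theta(HSA)$ arms in the tree of \citet{domingues}. The adversary blocks each state where the learner has recently changed its action, so every change of arm wastes $m-1$ episodes. A good learner must return to a constant fraction of the arms in each of about $\Lambda$ time windows.

The rate has four regimes. Memory is free when $m\lesssim\sqrt\tau/\log\log\tau$. At $m\approx\sqrt\tau$ the rate is $\sqrt{H^3SAT}\log\log\tau$. For $\tau^{1/2+\epsilon}\le m\le\tau$ with $\epsilon>0$ fixed, it is of order $mH^2SA$. For $m\ge\tau$ it is $HT$.

Theorem~\ref{thm:lower} lets the learner know $m$. Without that knowledge the problem is harder.

\begin{theorem}\label{thm:unknown}
There is a game with $H=S=1$, $A=3$ and $B=2$ with the following property. If a learner has $\sE\,\PR(T)\le\rho$ against all $1$-consistent adversaries, then for every positive integer $m\ge8\rho$ it has $\sE\,\PR(T)\ge T/8$ against some $m$-consistent adversary.
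\end{theorem}

The proof is in Appendix~\ref{app:unknown}. Taking $\rho$ and $m$ of order $\sqrt T$ rules out a guarantee $\gO(\sqrt T+m^\beta)$ with $\beta<2$ that holds for all $m$ simultaneously.

\section{Efficient algorithms for learning against consistent adversaries}\label{sec:alg}

We need consistency only when the learner has stopped changing its policy.

\begin{defn}[Settling adversaries]
An adversary is \emph{$m$-settling} if there are distributions $\gamma_h(\cdot|s,a)$ on $\gB$ such that, whenever $t\ge m$ and $\pi^{t-m+1}=\dots=\pi^t=\pi$,
\[
f_t(\pi^1,\dots,\pi^t)_h(\cdot|s)=\gamma_h(\cdot|s,\pi_h(s))\quad\text{for all }(h,s).
\]
\end{defn}

An $m$-consistent adversary is $m$-settling: take $\gamma_h(\cdot|s,a)=f(\pi,\dots,\pi)_h(\cdot|s)$ for any $\pi$ with $\pi_h(s)=a$. In all other episodes, a settling adversary may be nonstationary and use the whole history.

For $x=(h,s,a)$, let $p_x$ be the law of the \emph{outcome} $(r_h(s,a,b),s')$, where $b\sim\gamma_h(\cdot|s,a)$ and $s'\sim P_h(\cdot|s,a,b)$. These laws define the \emph{induced MDP}. Denote its values by $V^\pi_h$ and $V^*_h$, and let $\pi^*\in\Pi$ be optimal at every state and step. A policy $\pi$ that has been held for $m$ episodes earns exactly $V_1^\pi(s_1)$ in the game. So if the learner waits $m-1$ episodes after each switch, policy regret is at most the regret in the induced MDP plus $(m-1)H$ per wait. There is no need to estimate $\gamma$ and $P$ separately, and this removes $B$ and $d^*$. Applying the doubling algorithm of \citet{zhang24} gives the third row of Table~\ref{tab}. Matching Theorem~\ref{thm:lower} requires the exact trade-off between regret and switches.

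\subsection{Memory of known length}

\paragraph{Algorithm.}
Algorithm~\ref{alg:main} is Lazy Optimistic Value Iteration (LOVI). Given $\delta\in(0,1]$, it uses
\[
\iota=\log(e/\delta),\qquad L=\log_2(2T),\qquad \kappa=\frac{m}{\sqrt{\iota\tau}},\qquad \eta=\frac1{64H}.
\]
It has three components.
\begin{itemize}
\item \textbf{Batches.} The recorded outcomes of each $x$ are split into consecutive disjoint batches of sizes
\begin{equation}\label{eq:schedule}
n_1=m,\qquad n_{j+1}=\lceil(2+\theta_j)n_j\rceil,\qquad \theta_j=\kappa\,(\tau/n_j)^{1/4}\,\mathbf 1\{n_j<\tau\}.
\end{equation}
The extra growth $\theta_j$ is chosen so that it costs $\gO(mH)$ regret per batch, the price of one switch. Let $J=\min\{j:n_j\ge\tau\}$, and let $\hat p_{x,j}$ be the empirical law of batch $j$ of $x$.
\item \textbf{Lazy updates.} Only the first $J$ batches of each $x$ trigger an update. Later batches are picked up by a clock that rings after $\lceil\tau\rceil$ recorded episodes, and thus at most $X$ times.
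\item \textbf{Bonus.} Let $\lambda_i=2^i\sqrt{\iota/\tau}/H$, $\beta_i=\iota+3i$ and $I=\max\{i:\lambda_i\le\eta\}$. For a function $\phi$ of the outcome, put
\begin{equation}\label{eq:U}
U_{x,j}(\phi)=\hat p_{x,j}\phi+\min_{0\le i\le I}\Big\{2\lambda_i\Var_{\hat p_{x,j}}(\phi)+\frac{2\beta_i}{\lambda_in_j}\Big\}.
\end{equation}
\end{itemize}
For $v:\gS\to\mathbb R$ we write $\bar v(r,s')=r+v(s')$.

\begin{algorithm}[t]
\caption{Lazy Optimistic Value Iteration (LOVI)}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input}: $T,m,\delta$. The run ends as soon as $T$ episodes have been played.
\State If $\tau<\max\{m,4096\,\iota L\}$, play one arbitrary policy throughout and stop.
\For{epoch $1,2,\dots$}
\State $q(x)\gets$ the number of completed batches of $x$, for each $x\in\gX$
\State Compute $\pi^q$ by Algorithm~\ref{alg:vi}
\State Play $\pi^q$ for $m-1$ episodes and discard the data
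\Repeat
\State Play $\pi^q$ for one episode and record its $H$ outcomes
\Until{a batch of index at most $J$ is completed, or this epoch has recorded $\lceil\tau\rceil$ episodes}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Value iteration for a profile $q$}\label{alg:vi}
\begin{algorithmic}[1]
\State $V^q_{H+1}\gets0$
\For{$h=H,\dots,1$}
\State For each $x=(h,s,a)$: $Q^q(x)\gets\begin{cases}H-h+1&\text{if }q(x)=0,\\ \min\{H-h+1,\ U_{x,q(x)}(\bar V^q_{h+1})\}&\text{otherwise}\end{cases}$
\State For each $s$: $V^q_h(s)\gets\max_aQ^q(h,s,a)$, and $\pi^q_h(s)\gets$ the first maximizer
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:vi} takes $\gO(X(S+L))$ arithmetic operations if each batch stores, for each successor state, a count and the first two moments of the reward. Hence LOVI runs in polynomial time.

\paragraph{Theoretical guarantee.}
The following is our main result. It is proved in Appendix~\ref{app:upper}.

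\begin{theorem}\label{thm:upper}
Let $m,T\ge1$. In every Markov game and against every $m$-settling adversary, LOVI satisfies, with probability at least $1-\delta$,
\[
\PR(T)=\gO\Big(\sqrt{H^3SAT\iota}+mH^2SA\,\Lambda(m,\iota\tau)+H^2SA\,\iota L^4\Big).
\]
When run with $\delta=1$, it satisfies
\[
\sE\,\PR(T)=\gO\big(R(m,T)+H^2SA\log^4(2HSA)\big).
\]
\end{theorem}

\begin{corollary}\label{cor:minimax}
Under the size conditions of Theorem~\ref{thm:lower}, the minimax expected policy regret against $m$-consistent adversaries is $\Theta(\min\{HT,R(m,T)\})$ whenever $T\ge HSA\log^8(2HSA)$ or $m\ge\log^4(2HSA)$. For all other $m$ and $T$ it is within a factor $\gO(\log^2(2HSA))$ of this quantity.
\end{corollary}

\subsection{Memory of unknown length}

When $m$ is unknown, we tune LOVI to the largest memory that leaves the leading term unchanged.

\begin{corollary}\label{cor:unknown}
Let $\ell=\log\log(16+\tau)$, and run LOVI with $\delta=1$ and memory parameter $\lceil\sqrt\tau/\ell\rceil$. It switches policies $\gO(HSA\,\ell)$ times. For every $m$ and every $m$-settling adversary,
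\[
\sE\,\PR(T)=\gO\Big(\sqrt{H^3SAT}+H^2SA\big(m^2\ell^2+\log^4(2HSA)\big)\Big).
\]
\end{corollary}

By Theorem~\ref{thm:unknown}, the exponent of $m$ cannot be lowered. For an ordinary MDP, where $B=m=1$, the corollary gives expected regret $\gO(\sqrt{H^3SAT})$ with $\gO(HSA\,\ell)$ switches as soon as $T\ge HSA\log^8(2HSA)$.

\section{Discussion}

We have determined the minimax policy regret against consistent adversaries, including its dependence on memory, and attained it in polynomial time.

Three questions remain. First, our bounds match only within $\gO(\log^2(2HSA))$ when both $m$ and $T/(HSA)$ are polylogarithmic in $HSA$. Second, for unknown memory we have the right exponent of $m$, but no matching lower bound on its coefficient $H^2SA$. Third, our analysis uses dynamic programming over all of $\Pi$ and an exact steady-state response. It does not cover the restricted policy classes or the approximately consistent adversaries on which \citet{source} remark.

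\appendix

\section{Missing proofs for Section~\ref{sec:barriers}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The adversary.}
At $(h,s)$ in episode $t$, the adversary plays $b=1$ if $\pi_h^{t-m+1}(s)=\dots=\pi^t_h(s)$, and plays $b=2$ otherwise. This adversary is $m$-consistent.

\paragraph{The games.}
Let $D=\lfloor\log_2S\rfloor-2\ge0$ and $H_0=\lfloor H/4\rfloor\ge2$. The states are $s_1$, two absorbing states $s_+$ and $s_-$, and the nodes of a complete binary tree with $2^D$ leaves. These are $2^{D+1}+2\le S$ states, and any others are unreachable. From a non-absorbing state, every $b\ne1$ leads to $s_-$. When $b=1$, the transitions are as follows.
\begin{itemize}
\item At $s_1$, action $1$ stays at $s_1$ if $h<H_0$, and action $2$ moves to the root.
\item At an inner node, actions $1$ and $2$ move to the two children.
\item At a leaf $z$, reached after leaving $s_1$ at step $h_0\in[H_0]$, action $a$ leads to $s_+$ with probability $\omega_{(h_0,z,a)}$ and to $s_-$ otherwise. The current step $h_0+D+1$ determines $h_0$, so this rule is Markov.
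\item Every other move leads to $s_-$.
\end{itemize}
The reward is $1$ at $s_+$ in steps $h>H/2$, and $0$ otherwise. Since $H_0+D+2\le H/2$, reaching $s_+$ pays exactly $\bar H=\lceil H/2\rceil$.

Call the triples $k=(h_0,z,a)$ \emph{arms}. Their number $K=H_02^DA$ satisfies $K\ge4$ and $X/64\le K\le X$. An episode \emph{pulls} $k$ if it makes the corresponding move at a leaf with $b=1$. An episode that pulls no arm is \emph{idle}. Which case occurs is determined by $\pi^1,\dots,\pi^t$. A pull of $k$ has value $\bar H\omega_k$ and reveals one Bernoulli$(\omega_k)$ sample. An idle episode has value $0$ and reveals nothing about $\omega$. The best fixed policy earns $\bar H\max_k\omega_k$ in every episode, so each episode has nonnegative regret.

\begin{lemma}\label{lem:idle}
An interval of episodes in which $n$ distinct arms are pulled contains at least $(n-1)(m-1)$ idle episodes.
\end{lemma}
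\begin{proof}
Suppose that episodes $t<t'$ pull different arms. Their trajectories agree up to some non-absorbing $(h,s)$ with $\pi^t_h(s)\ne\pi^{t'}_h(s)$. The adversary plays $b=1$ there in episode $t'$, so $t\le t'-m$. Apply this to the at least $n-1$ pairs of successive pulls of different arms.
\end{proof}

Fix a learner, and define $\rho$ by $\sup_\omega\sE_\omega\PR(T)=\bar HK\rho$. Since $\bar HK\ge HX/128$, it suffices to prove
\begin{equation}\label{eq:goal}
\rho\gtrsim\min\{\tau,\ \sqrt\tau+m\Lambda(m,\tau)\}.
\end{equation}
Let $\Pr_0$ refer to the game with $\omega\equiv1/2$. For real $t$, let $N_k(t)$ count the pulls of $k$ in episodes up to $t$.

\begin{lemma}\label{lem:explore}
Let $u\ge0$ be an integer, and let $\max\{1,\,2u,\,512K\rho\sqrt{u+1}\}\le t\le T$. Then $\Pr_0(N_k(t)>u)\ge3/4$ for every arm $k$.
\end{lemma}
\begin{proof}
Let $\Pr_k$ refer to the game in which $\omega_k$ is raised by $\epsilon=1/(16\sqrt{u+1})$, and let $E=\{N_k(t)\le u\}$. In that game, on $E$, at least $\lfloor t\rfloor-u\ge t/4$ episodes have regret at least $\bar H\epsilon$. Hence $\Pr_k(E)\le4K\rho/(\epsilon t)\le1/8$.

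Draw the samples of every arm in advance. The event $E$ is determined by the learner's randomness, the samples of the other arms, and the first $u$ samples of arm $k$. The two laws of these variables have Kullback--Leibler divergence at most $4u\epsilon^2$. Pinsker's inequality gives $\Pr_0(E)\le1/8+\epsilon\sqrt{2u}\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=T/K\ge\tau$.

\emph{Step 1: the statistical term.} If Lemma~\ref{lem:explore} applied with $t=T$ and $u=\lfloor2n\rfloor$, the expected total number of pulls would exceed $\frac34K\cdot2n>T$. Since $\max\{1,2u\}\le T$, it follows that $\rho>n/(512\sqrt{2n+1})$. This proves \eqref{eq:goal} if $n\le1$. Let $n>1$ and put $\nu=2048\rho$, so that $\nu\ge2\sqrt n$. This proves \eqref{eq:goal} if $m=1$, because $\Lambda(1,\tau)=1$. Also \eqref{eq:goal} is immediate if $\nu>n$. We may thus assume $m\ge2$ and $2\sqrt n\le\nu\le n$. It remains to show $\nu>m\Lambda$, where $\Lambda=\Lambda(m,\tau)$.

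\emph{Step 2: time windows.} Put $y_0=0$ and $y_i=\nu^{2-2^{1-i}}$ for $i\ge1$. Then $y_1=\nu$, and $y_{i+1}=\nu\sqrt{y_i}$ for $i\ge1$. Let $W=\max\{i:y_i\le n\}$. It is finite because $\nu^2>n$, and $W\ge1$.

For $0\le i<W$, Lemma~\ref{lem:explore} applies with $u=\lfloor4y_i\rfloor$ and $t=Ky_{i+1}$. This is clear for $i=0$. For $i\ge1$ we have $y_{i+1}\ge2\sqrt{ny_i}\ge2y_i$, which gives $t\ge2u$, and $512\rho\sqrt{u+1}\le512\rho\sqrt{5y_i}\le y_{i+1}$.

Under $\Pr_0$, the expected number of arms with more than $u$ pulls by time $Ky_{i+1}$ is therefore at least $3K/4$. By time $Ky_i$ there are at most $Ky_i/(u+1)\le K/4$ such arms. So at least $K/2$ distinct arms are pulled in $(Ky_i,Ky_{i+1}]$ in expectation. By Lemma~\ref{lem:idle}, this window has at least $(K/2-1)(m-1)\ge Km/8$ idle episodes in expectation, and each costs $\bar H/2$. Summing over the windows gives $\rho\ge mW/16$, that is,
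\begin{equation}\label{eq:nu}
\nu\ge128\,mW.
\end{equation}

\emph{Step 3: counting windows.} Suppose $\nu\le m\Lambda$. Then $\Lambda\ge128$ by \eqref{eq:nu}, so $e^{\Lambda-1}=\log m/\log(2+m^2/\tau)$. Moreover,
\[
0<\log(\nu^2/n)\le2\log\Lambda+\log(2+m^2/\tau)\le(1+3\log\Lambda)\log(2+m^2/\tau).
\]
From $y_{W+1}>n$ and $\nu\ge m$ we obtain
\[
2^W>\frac{\log\nu}{\log(\nu^2/n)}\ge\frac{e^{\Lambda-1}}{1+3\log\Lambda}\ge2^\Lambda,
\]
where the last step uses $\Lambda\ge128$. Now \eqref{eq:nu} gives $\nu>128\,m\Lambda$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

\begin{proof}
Action $1$ pays $1/2$, and actions $2$ and $3$ pay $\mathbf 1\{b=2\}$. Choose $a\in\{2,3\}$ that the learner plays first with probability at most $1/2$. Against the adversary that always plays $b=1$, each play of $a$ costs $1/2$. So $a$ is played at least $m$ times with probability at most $2\rho/m\le1/4$. With probability at least $1/4$, therefore, $a$ is not played first and is played fewer than $m$ times.

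Now take the $m$-consistent adversary that plays $b=2$ exactly when the last $m$ policies all choose $a$. On the event just described it always plays $b=1$, so the event has the same probability against it. On this event the learner earns at most $T/2$, while always playing $a$ earns $T$. Regret is nonnegative off the event, so $\sE\,\PR(T)\ge T/8$.
\end{proof}

\section{Missing proofs for Section~\ref{sec:alg}}\label{app:upper}

\subsection{Support lemmas}

To treat expectations and tails together, we use a form of conditional value-at-risk \citep{cvar}:
\[
\CV(Y):=\inf_{c\ge0}\big\{c+\sE(Y-c)_+/\delta\big\}.
\]

\begin{lemma}\label{lem:cvar}
The functional $\CV$ is monotone, subadditive and positively homogeneous, and $\CV(c)\le c$ for constants $c\ge0$. Moreover:
\begin{enumerate}
\item[(a)] $\sE Y\le\CV(Y)$ and $\Pr(Y>\CV(Y))\le\delta$.
\item[(b)] $\CV(Y)=\CV(Y_+)\le\sE Y_+/\delta$.
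\item[(c)] If $\sE e^Y\le e^z$ with $z\ge0$, then $\CV(Y)\le z+\iota$.
\end{enumerate}
\end{lemma}
\begin{proof}
Subadditivity follows from $(y+y'-c-c')_+\le(y-c)_++(y'-c')_+$. The other properties in the first sentence, and (b), follow from the definition. For each $c$ we have $\sE Y\le c+\sE(Y-c)_+$, and Markov's inequality gives $\Pr(Y>c+\sE(Y-c)_+/\delta)\le\delta$. Passing to the infimum gives (a). For (c), take $c=z+\log(1/\delta)$ and use $y_+\le e^y$.
\end{proof}

Let $\chi(w)=\min\{w^{1/4},1/w\}$, with $\chi(0)=0$. Summing two geometric series shows that
\begin{equation}\label{eq:geom}
\sum_j\chi(w_j)\lesssim1\quad\text{whenever }w_{j+1}\ge2w_j\ge0\text{ for all }j.
\end{equation}
In the next two lemmas, $\hat p$ is the empirical law of $n$ independent samples from $p$, and $\phi$ is a fixed function. We use the inequality $e^y\le1+y+y^2$ for $|y|\le1$.

\begin{lemma}[Upper deviations]\label{lem:up}
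Let $\lambda>0$ satisfy $\lambda|\phi-p\phi|\le1/8$, and put
\[
G(\phi,\lambda):=n\lambda\big[(\hat p-p)\phi+4\lambda\Var_{\hat p}(\phi)-7\lambda\Var_p(\phi)\big].
\]
Then $\sE e^{G(\phi,\lambda)}\le1$.
\end{lemma}
\begin{proof}
Let $\xi=\lambda(\phi-p\phi)$, with sample values $\xi_1,\dots,\xi_n$. Since $\lambda^2\Var_{\hat p}(\phi)\le\hat p\xi^2$, we have $G\le\sum_k(\xi_k+4\xi_k^2-7\sE\xi^2)$. Also $|\xi+4\xi^2|\le\frac32|\xi|$, so $\sE e^{\xi+4\xi^2}\le1+7\sE\xi^2\le e^{7\sE\xi^2}$.
\end{proof}

\begin{lemma}[Lower deviations]\label{lem:down}
Let $\phi$ take values in $[0,H]$, with $\sigma^2=\Var_p(\phi)$. Let $0<\lambda\le1/(2H)$ and $\beta\ge1$. Then
\[
\sE\Big((p-\hat p)\phi-2\lambda\Var_{\hat p}(\phi)-\frac{2\beta}{\lambda n}\Big)_+\lesssim e^{-\beta}\lambda\sigma^2\big(\chi(n\lambda^2\sigma^2)+\lambda^2H^2\big).
\]
\end{lemma}
\begin{proof}
The case $\sigma=0$ is trivial. Let $\xi=\lambda(p\phi-\phi)$, so $|\xi|\le\lambda H\le1/2$. Put $w=n\lambda^2\sigma^2$, $z=\hat p\xi$ and
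\[
Y=\sum_k(\xi_k-\xi_k^2)=n\big(z-z^2-\lambda^2\Var_{\hat p}(\phi)\big).
\]
If $z<0$, the positive part in the lemma is zero. If $z\ge0$, then $z\le2(z-z^2)$. In both cases the positive part is at most
\[
\frac{2(Y-\beta)_+}{\lambda n}=\frac{2\lambda\sigma^2}{w}(Y-\beta)_+.
\]
Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$, we have $\sE e^Y\le1$ and so $\sE(Y-\beta)_+\le e^{-\beta}$. This settles the case $w\ge1$.

Let $w<1$. Put $Y'=\sum_k\xi_k\ge Y$ and $\psi(y)=\cosh y-1-y^2/2\ge0$. Since $e^y\lesssim\psi(y)$ for $y\ge1$, we have $(Y-\beta)_+\lesssim e^{-\beta}\psi(Y')$. The numbers $v_\pm=\sE e^{\pm\xi}-1$ lie in $[0,w/n]$, so $\sE e^{\pm Y'}\le e^{nv_\pm}\le1+nv_\pm+w^2$. Furthermore,
\[
\tfrac n2(v_++v_-)=n\sE(\cosh\xi-1)\le\tfrac w2+n\sE\xi^4\le\tfrac w2+w\lambda^2H^2.
\]
Thus $\sE\psi(Y')\le w(w+\lambda^2H^2)$, and $w\le\chi(w)$ finishes the proof.
\end{proof}

Below, $\sE_\pi$ averages only over a fresh trajectory $x_h=(h,s_h,\pi_h(s_h))$ of the induced MDP. We abbreviate $\Var_{p_x}$ to $\Var_x$.

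\begin{lemma}[Total variance]\label{lem:var}
Let $\pi\in\Pi$, let $W_h:\gS\to[0,H-h+1]$ for $h\in[H+1]$, and put $d_h(s)=W_h(s)-p_{(h,s,\pi_h(s))}\bar W_{h+1}$. Then
\[
W_1(s_1)-V_1^\pi(s_1)=\sE_\pi\sum_hd_h(s_h),\qquad
\sE_\pi\sum_h\Var_{x_h}(\bar W_{h+1})\le2H^2+2H\,\sE_\pi\sum_hd_h(s_h)_+.
\]
\end{lemma}
\begin{proof}
The identity telescopes. For the inequality, note that $\bar W_{h+1}(r,s')^2\le W_{h+1}(s')^2+2H$ and $W_h(s_h)^2-(p_{x_h}\bar W_{h+1})^2\le2Hd_h(s_h)_+$. Hence
\[
\Var_{x_h}(\bar W_{h+1})\le p_{x_h}W_{h+1}^2-W_h(s_h)^2+2H+2Hd_h(s_h)_+.
\]
In expectation, the first two terms telescope to $-W_1(s_1)^2\le0$.
\end{proof}

Put $\sigma_x^2=\Var_x(\bar V^*_{h+1})$ for $x=(h,s,a)$. For $W=V^*$ the residuals $d_h$ are nonnegative and have expected sum at most $H$. Therefore
\begin{equation}\label{eq:sigma}
\sE_\pi\sum_h\sigma_{x_h}^2\le4H^2\quad\text{for every }\pi\in\Pi.
\end{equation}

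\subsection{Proof of Theorem~\ref{thm:upper}}

We will prove
\begin{equation}\label{eq:main}
\CV(\PR(T))\lesssim HX\big(\sqrt{\iota\tau}+m\Lambda(m,\iota\tau)+\iota L^4\big).
\end{equation}
Both claims then follow from Lemma~\ref{lem:cvar}(a). For the second we also use $L^4\lesssim\log^4(2X)+\sqrt\tau$.

If $\tau<\max\{m,4096\,\iota L\}$, then \eqref{eq:main} follows from $\PR(T)\le HX\tau$. From now on we assume the opposite. Then $\lambda_0\le\eta$, so $I\ge0$. Let $N=\max\{j:n_j\le T\}$. No later batch can be completed, and $1\le N\le L$.

For each $x$, draw in advance an infinite sequence of independent samples from $p_x$, independently over $x$. Let the $k$-th recorded visit to $x$ return the $k$-th sample. The adversary follows $\gamma$ in all recorded episodes, so this reproduces the law of the interaction. Now $\hat p_{x,j}$ is defined for all $j\le N$, and $V^q$ and $\pi^q$ are defined for every \emph{profile} $q\in\{0,\dots,N\}^{\gX}$. For a fixed $q$, the function $V^q_{h+1}$ depends only on the samples at steps after $h$. We write $G_{x,j}$ for the quantity in Lemma~\ref{lem:up} computed from batch $j$ of $x$.

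\subsubsection{The update schedule}

\begin{lemma}\label{lem:schedule}
The following hold on every run.
\begin{enumerate}
\item[(a)] There are at most $3XJ$ epochs.
\item[(b)] The number of recorded visits to $x$ in epochs with $q(x)=j$ is at most $m$ if $j=0$, and at most $(3+\theta_j)n_j$ if $j\ge1$.
\item[(c)] $J\lesssim\Lambda(m,\iota\tau)+\log_+(1/\kappa)$. Consequently $mJ\lesssim m\Lambda(m,\iota\tau)+\sqrt{\iota\tau}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At most $XJ$ epochs end through a completed batch, and at most $T/\tau=X$ end through the clock. One more may be cut off at time $T$.

(b) If $j<J$, completing batch $j+1$ ends the epoch, so there are at most $n_{j+1}$ such visits. If $j\ge J$, the epoch may continue for at most $\lceil\tau\rceil\le n_j$ further episodes, each visiting $x$ at most once. The count is then at most $n_{j+1}+n_j=3n_j$.

(c) Put $z_j=\log(\tau/n_j)$, $\alpha=\log_+(1/\kappa)$, $\zeta=\log(2+\kappa)$ and $z^*=8\alpha+\zeta$. For $j<J$ we have $z_j>0$, and \eqref{eq:schedule} gives
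\[
z_j-z_{j+1}\ge\log(2+\kappa e^{z_j/4})\ge\max\{\zeta,\ z_j/4-\alpha\}.
\]
So at most $1+z^*/\zeta\le2+12\alpha$ indices have $0<z_j\le z^*$. If $z_j>z^*$, then $z_{j+1}\le\frac78z_j$, so at most $1+8\log_+(z_1/z^*)$ indices have $z_j>z^*$. Now $z_1\le\log(m/\kappa^2)\le\log m+2\alpha$ and $\zeta\ge\frac12\log(2+\kappa^2)$. Hence
\[
\frac{z_1}{z^*}\le\frac{2\log m}{\log(2+m^2/(\iota\tau))}+\frac14,
\]
which proves the bound on $J$. Finally, $m\alpha\le m/\kappa=\sqrt{\iota\tau}$.
\end{proof}

\subsubsection{Approximate optimism}

The bonus is too small to guarantee $V^q\ge V^*$. Instead we bound all the $V^q$ from below by a single function.

\begin{lemma}\label{lem:optimism}
There is a random variable $\Delta\ge0$ with $\CV(\Delta)\lesssim\lambda_0H^2$ such that $V^q_1(s_1)\ge V_1^*(s_1)-\Delta$ for every profile $q$.
\end{lemma}
\begin{proof}
Each $U_{x,j}$ is monotone on functions with values in $[0,H]$. Indeed, the derivative of $\hat p\phi+2\lambda_i\Var_{\hat p}(\phi)$ with respect to $\phi(y)$ is $\hat p(y)(1+4\lambda_i(\phi(y)-\hat p\phi))\ge0$, and a minimum of monotone maps is monotone.

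Let $W_{H+1}=0$ and, with $x=(h,s,\pi^*_h(s))$, define
\[
W_h(s)=\min\Big\{p_x\bar W_{h+1},\ \min_{1\le j\le N}U_{x,j}(\bar W_{h+1})\Big\}\in[0,H-h+1].
\]
By monotonicity and backward induction, $V_h^q(s)\ge Q^q(x)\ge W_h(s)$ for every $q$. Put $\Delta=V_1^*(s_1)-W_1(s_1)$. The residuals of $W$ under $\pi^*$ are nonpositive, so Lemma~\ref{lem:var} gives
\begin{equation}\label{eq:Delta}
\Delta=\sE_{\pi^*}\sum_h\max_j\big(p_{x_h}\bar W_{h+1}-U_{x_h,j}(\bar W_{h+1})\big)_+,\qquad
\sE_{\pi^*}\sum_h\Var_{x_h}(\bar W_{h+1})\le2H^2.
\end{equation}

Fix $x$ at step $h$ and condition on the samples at later steps. Then $W_{h+1}$ is fixed, and the batches of $x$ keep their law. Write $\sigma^2=\Var_x(\bar W_{h+1})$. Bound the maximum over $j$, and over the index $i$ in \eqref{eq:U}, by a sum. By Lemma~\ref{lem:down} and \eqref{eq:geom}, the conditional expectation of the maximum in \eqref{eq:Delta} is at most a constant times
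\[
\sum_{i=0}^Ie^{-\iota-3i}\,2^i\lambda_0\sigma^2\sum_{j=1}^N\big(\chi(n_j\lambda_i^2\sigma^2)+4^i\iota/\tau\big)
\lesssim\delta\lambda_0\sigma^2(1+N\iota/\tau)\lesssim\delta\lambda_0\sigma^2.
\]
Here we used $8<e^3$ and $N\iota\le\tau$. The visitation probabilities of $\pi^*$ are deterministic, so \eqref{eq:Delta} gives $\sE\Delta\lesssim\delta\lambda_0H^2$. Apply Lemma~\ref{lem:cvar}(b).
\end{proof}

\subsubsection{The excess of one backup}

For $x=(h,s,a)$, define
\[
g^q_h=V^q_h-V^*_h,\qquad \ex^q(x)=Q^q(x)-p_x\bar V^q_{h+1},\qquad
c^q(x)=\big(\ex^q(x)-10\lambda_0\sigma_x^2-7\eta\Var_x(g^q_{h+1})\big)_+.
\]
Note that $0\le c^q(x)\le H$. Put $w_{x,j}=n_j\sigma_x^2/(H^2\tau)$, so that $w_{x,j}\le n_j/\tau$.

\begin{lemma}\label{lem:excess}
For each $x$ and $j\in[N]$ there is a random variable $\Gamma_{x,j}\ge0$ with
\[
\CV(\Gamma_{x,j})\lesssim H\sqrt{\iota\tau}\,\chi(w_{x,j})+H\iota L
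\]
such that every profile $q$ with $q(x)=j$ satisfies
\[
n_j\,c^q(x)\le\Gamma_{x,j}+64H\,G_{x,j}(g^q_{h+1},\eta)_+.
\]
\end{lemma}
\begin{proof}
Drop the indices $x$ and $j$. Write $\phi=\bar V^*_{h+1}$, $g=g^q_{h+1}$ and $G_i=G(\phi,\lambda_i)$. We have $\bar V^q_{h+1}=\phi+g$ and $\Var_{\hat p}(\phi+g)\le2\Var_{\hat p}(\phi)+2\Var_{\hat p}(g)$. Since $\lambda_i\le\eta$, for every $0\le i\le I$,
\begin{align*}
\ex^q(x)&\le\big[(\hat p-p)\phi+4\lambda_i\Var_{\hat p}(\phi)\big]+\frac{2\beta_i}{\lambda_in}+\big[(\hat p-p)g+4\eta\Var_{\hat p}(g)\big]\\
&=7\lambda_i\sigma^2+\frac{G_i+2\beta_i}{\lambda_in}+7\eta\Var_p(g)+\frac{64H\,G(g,\eta)}{n}.
\end{align*}
It suffices to choose a deterministic $i$ for which the first two terms total at most $10\lambda_0\sigma^2+\Gamma/n$. We use the identities $n\lambda_0^2\sigma^2=\iota w$ and $\iota/\lambda_0=H\sqrt{\iota\tau}$.

\emph{Case $w\ge1$.} Take $i=0$ and $\Gamma=(G_0-\iota w)_+/\lambda_0$. Then $G_0+2\beta_0\le3\iota w+\lambda_0\Gamma$, as required. By Lemmas~\ref{lem:cvar}(b) and \ref{lem:up},
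\[
\CV(\Gamma)\le\frac{e^{-\iota w}}{\delta\lambda_0}\le\frac{e^{-w}}{\lambda_0}\le H\sqrt{\iota\tau}\,\chi(w).
\]

\emph{Case $w<1$.} Take the largest $i\le I$ with $4^iw\le1$, so that $n\lambda_i^2\sigma^2\le\iota$. Then $\Gamma=(7\iota+(G_i)_++2\beta_i)/\lambda_i$ has the required property. Lemmas~\ref{lem:cvar}(c) and \ref{lem:up} give $\CV(\Gamma)\le10(1+i)\iota/\lambda_i$. If $i<I$, then $2^{-i}<2\sqrt w$, so $(1+i)2^{-i}\lesssim w^{1/4}$ and $\CV(\Gamma)\lesssim H\sqrt{\iota\tau}\,\chi(w)$. If $i=I$, then $1/\lambda_i<128H$ and $1+i\le L$, so $\CV(\Gamma)\lesssim H\iota L$.
\end{proof}

The profiles chosen by the algorithm depend on the data, so Lemma~\ref{lem:up} does not apply directly to the last term in Lemma~\ref{lem:excess}. Following \citet{zhang24}, we use the fact that these profiles only increase. Let $M=XN$. A \emph{chain} $\gQ$ is a sequence of $M+1$ profiles from $(0,\dots,0)$ to $(N,\dots,N)$ in which each step raises one coordinate by one. There are at most $X^M$ chains, and all the profiles of any one run lie on a common chain. Define
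\[
Z^{\gQ}_{x,j}=\max_{q\in\gQ}G_{x,j}(g^q_{h+1},\eta)_+,\qquad Z=\max_{\gQ}\sum_{x\in\gX}\sum_{j=1}^NZ^{\gQ}_{x,j}.
\]

\begin{lemma}\label{lem:chain}
$\CV(Z)\lesssim XL^2+\iota$.
\end{lemma}
\begin{proof}
Fix $\gQ$ and $h$, and condition on the samples at steps after $h$. This fixes the functions $g^q_{h+1}$ for $q\in\gQ$, and all $Z^{\gQ}_{x,j}$ with $x$ at a later step. The variables $Z^{\gQ}_{x,j}$ with $x$ at step $h$ are now functions of disjoint batches, so they are conditionally independent. As $|g^q_{h+1}|\le H$ and $2H\eta\le1/8$, Lemma~\ref{lem:up} bounds the conditional expectation of each $\exp(Z^{\gQ}_{x,j})$ by $1+|\gQ|=M+2$.

Integrating out steps $1,2,\dots,H$ in turn gives $\sE\exp(\sum_{x,j}Z^{\gQ}_{x,j})\le(M+2)^M$. Summing over chains gives $\sE e^Z\le(X(M+2))^M$. Now use Lemma~\ref{lem:cvar}(c), with $X\le T$ and $N\le L$.
\end{proof}

\subsubsection{Summing over episodes}

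\begin{lemma}\label{lem:episode}
For every profile $q$, with $\pi=\pi^q$,
\[
V_1^*(s_1)-V_1^\pi(s_1)\le2\Delta+80\lambda_0H^2+2\,\sE_\pi\sum_hc^q(x_h).
\]
\end{lemma}
\begin{proof}
Let $E=\sE_\pi\sum_h\ex^q(x_h)_+$. Since $\pi$ is greedy, the residuals of $V^q$ under $\pi$ are $\ex^q(x_h)$. By Lemmas~\ref{lem:var} and \ref{lem:optimism}, the left side is at most $\Delta+E$.

Put $u_h=H+g^q_h\in[0,2H]$. Since $V^*_h(s_h)\ge p_{x_h}\bar V^*_{h+1}$, we have $u_h(s_h)-p_{x_h}u_{h+1}\le\ex^q(x_h)$. Therefore
\[
\Var_{x_h}(g^q_{h+1})=p_{x_h}u_{h+1}^2-(p_{x_h}u_{h+1})^2\le p_{x_h}u_{h+1}^2-u_h(s_h)^2+4H\,\ex^q(x_h)_+.
\]
Telescoping, with $u_{H+1}=H$ and $H^2-u_1(s_1)^2\le-2Hg^q_1(s_1)\le2H\Delta$, gives
\[
\sE_\pi\sum_h\Var_{x_h}(g^q_{h+1})\le2H\Delta+4HE.
\]
The definition of $c^q$, the bound \eqref{eq:sigma} and $\eta=1/(64H)$ now yield
\[
E\le40\lambda_0H^2+\tfrac14\Delta+\tfrac12E+\sE_\pi\sum_hc^q(x_h).
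\]
Solving for $E$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\gF_t$ be the history observed through episode $t$. If episode $t$ is recorded and uses profile $q$, let $Y_t=\sum_hc^q(x^t_h)\in[0,H^2]$, where $x^t_1,\dots,x^t_H$ is its trajectory. Otherwise let $Y_t=0$. Whether episode $t$ is recorded, and the policy $\pi^q$ and function $c^q$ that it uses, are $\gF_{t-1}$-measurable.

A recorded episode has $t\ge m$. In it, every fixed comparator earns at most $V_1^*(s_1)$ and the learner earns $V_1^{\pi^q}(s_1)$. Any other episode contributes at most $H$ to the regret. Lemmas~\ref{lem:schedule}(a) and \ref{lem:episode} give
\begin{equation}\label{eq:decomp}
\PR(T)\le3HXmJ+2T\Delta+80\lambda_0H^2T+4\sum_tY_t+4H^2\Xi,
\end{equation}
where $\Xi=H^{-2}\sum_t\big(\frac12\sE[Y_t|\gF_{t-1}]-Y_t\big)$.

\emph{Bounding $\Delta$ and $\Xi$.} By Lemma~\ref{lem:optimism}, $\CV(T\Delta)\lesssim\lambda_0H^2T=HX\sqrt{\iota\tau}$. Since $e^{-y}\le1-y/2$ on $[0,1]$, successive conditioning gives $\sE e^\Xi\le1$. Hence $\CV(H^2\Xi)\le H^2\iota\le HX\iota$.

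\emph{Bounding $\sum_tY_t$.} Since $m\le\tau$, $n_j\ge m$ and $w_{x,j}\le n_j/\tau$, the definition of $\theta_j$ gives
\begin{equation}\label{eq:theta}
\theta_j\le\kappa\sqrt{\tau/m}=\sqrt{m/\iota},\qquad \theta_j\,\chi(w_{x,j})\le\kappa\,\mathbf 1\{j<J\}.
\end{equation}
Apply Lemmas~\ref{lem:schedule}(b) and \ref{lem:excess} along a chain that contains the profiles of the run. On every run,
\[
\sum_tY_t\le HXm+\sum_{x}\sum_{j=1}^N(3+\theta_j)\Gamma_{x,j}+64H\big(3+\sqrt{m/\iota}\big)Z.
\]
By subadditivity of $\CV$, Lemmas~\ref{lem:excess} and \ref{lem:chain}, \eqref{eq:geom} and \eqref{eq:theta},
\begin{align*}
\CV\Big(\sum_tY_t\Big)&\lesssim HXm+HX\sqrt{\iota\tau}\,(1+\kappa J)+HX\big(1+\sqrt{m/\iota}\big)\iota L^2\\
&\lesssim HX\big(\sqrt{\iota\tau}+mJ+\iota L^4\big).
\end{align*}
The last step uses $\kappa\sqrt{\iota\tau}=m$ and $\sqrt{m\iota}\,L^2\le m+\iota L^4$.

Inserting these bounds in \eqref{eq:decomp} and applying Lemma~\ref{lem:schedule}(c) proves \eqref{eq:main}.
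\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The lower bound is Theorem~\ref{thm:lower}. Theorem~\ref{thm:upper} and $\PR(T)\le HT$ give
\[
\sE\,\PR(T)\lesssim\min\{HT,R(m,T)\}+HX\min\{\tau,\log^4(2X)\}.
\]
If $\max\{\sqrt\tau,m\}\ge\log^4(2X)$, the second term is at most the first. In general the second term is at most $HX\min\{\tau,\sqrt\tau\log^2(2X)\}$, which is at most $\log^2(2X)$ times the first.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unknown}]
Let $\bar m=\lceil\sqrt\tau/\ell\rceil$. Then $\Lambda(\bar m,\tau)\lesssim\ell$ and $\sqrt\tau/\bar m\le\ell$. So LOVI either never switches or, by Lemma~\ref{lem:schedule}(a) and (c), has $\gO(X\ell)$ epochs. This count does not depend on the adversary.

If $m\le\bar m$, the adversary is $\bar m$-settling. Theorem~\ref{thm:upper} then gives the claim, because $\bar m\Lambda(\bar m,\tau)\lesssim\sqrt\tau+\ell\lesssim\sqrt\tau+1$. If $m>\bar m$, then $\tau<m^2\ell^2$, and $\PR(T)\le HX\tau\le HXm^2\ell^2$.
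\end{proof}

\end{document}
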